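\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lbig}{\mathbb{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\textbf{\Large Speed Limits for Network-independent Distributed Optimization\\[3pt] and the Optimality of Proportional-Integral Control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Proportional-integral (PI) distributed optimization converges on every connected network without being tuned to it. The methods that need only the optimal $\sqrt{\kappa\chi}$ steps per digit, where $\kappa$ is the condition number and $1/\chi$ the spectral gap, are tuned to $\chi$. We determine what a linear algorithm loses by not knowing the network. Suppose that a time-invariant algorithm with one gradient evaluation per step, and any amount of memory, converges on all networks. If it takes $T_0$ steps per digit for a lone agent, we prove that it takes at least a constant times $\max\{T_0,\kappa\chi/T_0\}$ on every network. A PI method with inertia attains this curve for every $T_0\ge\sqrt\kappa$, even when only the sum of the costs is strongly convex. Scheduled gains do much better: they can achieve $O(\sqrt{\kappa\chi}/\phi(1/\chi))$ steps per digit, for a nondecreasing $\phi$, if and only if the Bode-type integral $\int_0^1\phi(\lambda)\,d\lambda/\lambda$ is finite.

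\medskip\noindent\textbf{\textit{Keywords}}\\ Distributed optimization, PI control, Fundamental limitations, Acceleration
\end{abstract}

\section{Introduction}

An agent in a large network can be expected to know its own cost and its neighbors. It can seldom be expected to know how large or how well connected the whole network is. This paper asks how quickly such agents can minimize the sum of their costs.

Methods for this problem fall into two groups. Those in the first group need no global knowledge of the network. Droge, Kawashima and Egerstedt \cite{Droge} identified consensus with proportional control and dual decomposition with integral control, and their PI method converges on every connected graph for all positive gains. Related methods appear in \cite{Wang,Kia,EXTRA}. In discrete time, network-independent step sizes give $O(\kappa+\chi)$ steps per digit for strongly convex costs \cite{NIDS}, where $\kappa$ is the condition number and $1/\chi$ the spectral gap. Methods in the second group attain $O(\sqrt{\kappa\chi})$, which is optimal in the worst case \cite{Scaman,Kovalev}, but their parameters depend on $\chi$. On a ring of $N$ agents the difference is between $N^2$ and $N$. It is natural to hope that some controller more elaborate than PI would belong to both groups.

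We show that no linear time-invariant controller does. If one converges on all networks and needs $T_0$ steps per digit when an agent works alone, then on every network it needs
\begin{equation}\label{eq:law}
T\;\ge\;\max\Bigl\{T_0,\ \frac{\kappa\chi}{2000\,T_0}\Bigr\}
\end{equation}
steps per digit (Theorem \ref{th:limit}). The order of the controller and the number of variables exchanged are unrestricted. Thus the dependence on $\chi$ is at best linear, and Nesterov's speed $T_0\approx\sqrt\kappa$ forces $T\gtrsim\sqrt\kappa\,\chi$. Conversely, adding inertia to the PI dynamics of \cite{Droge} attains (\ref{eq:law}) up to a constant. Every algorithm in the class is therefore matched, on all networks simultaneously, by a single inertial PI controller (Theorem \ref{th:complete}). Finally, we show that scheduling the gains reduces the price from a power of $\chi$ to slightly more than $\log\chi$, and we find exactly which prices are possible (Theorem \ref{th:bode}).

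Distributed algorithms have been studied as transfer functions in \cite{SVL,Universal,Zhang}. The lower bound of \cite{SVL}, which concerns time-varying graphs, is the worse of one limit for optimization and one for consensus. The bound of \cite{Scaman} couples $\kappa$ and $\chi$, but it holds for tuned algorithms too and so cannot measure the value of tuning. For a single agent, \cite{Arjevani} shows that stationary finite-memory methods cannot accelerate without knowing the strong convexity. One step of our proof is Tannenbaum's gain-margin argument \cite{Tannenbaum}, which was applied to centralized optimization in \cite{Ugrinovskii}. The new ingredient is an inequality between different spatial modes of a controller (Theorem \ref{th:compare}), obtained by combining robust stability with the finite speed of communication.

Section \ref{sec:prelim} fixes the model and the performance metrics. Section \ref{sec:limit} proves the speed limit, and Section \ref{sec:pi} develops the method that attains it. Scheduled gains are treated in Section \ref{sec:schedule}, and Section \ref{sec:conclusion} discusses the scope of the results.

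\section{Preliminaries}\label{sec:prelim}
This section describes the costs, the networks and the algorithms, and then defines the rates that will be compared.

\subsection{Problem formulation}
Agent $i\in\{1,\dots,N\}$ knows a cost $f_i:\R^n\to\R$, and the agents seek the minimizer $x^*$ of $\sum_i f_i$. The dimension $n$ is arbitrary. We fix $m\in(0,\frac12]$, put $\kappa=1/m$, and use a quantitative form of the hypothesis of \cite{Droge}.

\begin{assumption}\label{as:cost}
Each $f_i$ is convex and has a $1$-Lipschitz gradient. The average $\frac1N\sum_i f_i$ is $m$-strongly convex.
\end{assumption}

An individual cost may thus be flat in some directions. Each agent holds an estimate $x_i$. We write $z=(x_1,\dots,x_N)$, $z^*=(x^*,\dots,x^*)$ and $f(z)=\sum_i f_i(x_i)$.

\subsection{Networked multi-agent systems}
A network $\G$ is an undirected graph with positive edge weights, weighted incidence matrix $D$ and Laplacian $L=DD^T$. The aggregate matrices are $\D=D\otimes I_n$ and $\Lbig=L\otimes I_n$.

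\begin{assumption}\label{as:graph}
The graph is connected and its weights satisfy $\|L\|\le1$.
\end{assumption}

The bound on $\|L\|$ can be enforced locally, since it holds when the weights at each vertex sum to at most $\frac12$. The \emph{gap} $\lambda=1/\chi$ is the least positive eigenvalue of $L$. For a lone agent, $L=0$ and we set $\lambda=1$. Both assumptions are in force throughout.

\subsection{Algorithms as linear controllers}
The PI dynamics of \cite{Droge} are
\begin{equation}\label{eq:pi}
\dot z=-k_G\nabla f(z)-k_P\Lbig z-k_I'\D\mu,\qquad \dot\mu=k_I'\D^Tz .
\end{equation}
Scaling all gains makes such a flow arbitrarily fast, so we compare algorithms in discrete time. One step allows one gradient evaluation and one exchange with the neighbors. A \emph{linear algorithm} is a rule
\begin{equation}\label{eq:alg}
z_t=-\sum_{k=0}^{t}g_{t,k}(\Lbig)\,\nabla f(z_k),\qquad t=0,1,2,\dots,
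\end{equation}
where $g_{t,k}$ is a real polynomial of degree at most $t-k$ and the constant $g_{t,t}$ is nonnegative. A positive $g_{t,t}$ represents a proximal step. The polynomials may depend on $m$, but not on the network or otherwise on the costs. The degree bound says that information crosses one edge per step. Neither memory nor message length is restricted.

The algorithm is \emph{time-invariant} if $g_{t,k}=g_{t-k}$. Its transfer function is then the formal power series
\[
G(q,\xi)=\sum_{t\ge0}g_t(\xi)\,q^t ,
\]
in which $q$ is the delay and $\xi$ stands for an eigenvalue of $L$. Examples are the Euler discretization of (\ref{eq:pi}), the methods of \cite{EXTRA,NIDS}, gradient tracking, and their variants with constant momentum, all started from zero.

\subsection{Performance metrics}
The worst-case error and the \emph{rate} of an algorithm on $\G$ are
\[
e_t(\G)=\sup_f\frac{\|z_t-z^*\|}{\|\nabla f(0)\|},\qquad \rho(\G)=\liminf_{t\to\infty}\frac{-\log e_t(\G)}{t},
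\]
where $f$ ranges over the costs in Assumption \ref{as:cost} with $\nabla f(0)\ne0$. We refer to $1/\rho$ as the number of steps per digit, and write $\rho_0$ for the rate of a lone agent. An algorithm is \emph{convergent} if $e_t(\G)\to0$ for every network. Agents with identical costs behave like a lone agent, so $\rho(\G)\le\rho_0$.

We will use Harnack's inequality in the following form. If $P$ is analytic with $\re P>0$ on the half-plane $\re s>s_0$, then for real $s_2\ge s_1>s_0$,
\begin{equation}\label{eq:harnack}
\frac{s_1-s_0}{s_2-s_0}\le\frac{\re P(s_1)}{\re P(s_2)}\le\frac{s_2-s_0}{s_1-s_0}.
\end{equation}
The slit plane $\mathbb C\setminus(-\infty,0]$ is denoted by $\Omega$. Logarithms and square roots on $\Omega$ are the principal ones.

\section{Time-invariant algorithms}\label{sec:limit}
The speed limit is derived in three stages. Convergence on rings restricts the relative phase of any two modes of the controller. The finite speed of communication turns this into a restriction on their relative gain. Fast convergence would require a relative gain larger than the restriction permits.

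\subsection{A constraint on the phase}

\begin{theorem}\label{th:phase}
For a convergent time-invariant algorithm, $G(q,\xi)$ converges for $|q|<1$ and $\xi\in[0,1]$. Moreover,
\begin{equation}\label{eq:segment}
1+c\,G(q,\xi)+(1-c)\,G(q,\xi')\in\Omega\qquad\text{for all }|q|<1\text{ and }c,\xi,\xi'\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
Take a ring of $N$ agents with edge weights $\frac14$. Let $\theta,\theta'\in(0,\pi)$ be multiples of $2\pi/N$, and define
\[
u_j=(\cos j\theta,\sin j\theta,0,0),\qquad u_j'=(0,0,\cos j\theta',\sin j\theta'),\qquad d_j=\sqrt c\,u_j+\sqrt{1-c}\,u_j'.
\]
The stacked vectors $u$ and $u'$ are eigenvectors of $\Lbig$ with eigenvalues $\xi=\sin^2(\theta/2)$ and $\xi'=\sin^2(\theta'/2)$. Let $\Pi_j$ be the orthogonal projection of $\R^4$ onto $\{u_j,u_j'\}^\perp$. For $h\in(0,1]$, give agent $j$ the cost
\[
f_j(x)=\tfrac h2\,(d_j^Tx-1)^2+\tfrac12\|\Pi_jx\|^2 .
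\]
Each Hessian lies between $0$ and $I$, and the $\Pi_j$ average to $\frac12I$. Hence Assumption \ref{as:cost} holds.

At a point $z=a u+a'u'$ the gradient is $h\varepsilon\,(\sqrt c\,u+\sqrt{1-c}\,u')$, where $\varepsilon=\sqrt c\,a+\sqrt{1-c}\,a'-1$. The iterates therefore remain in the span of $u$ and $u'$. Put $\Gamma=cG(\cdot,\xi)+(1-c)G(\cdot,\xi')$. Taking generating functions in (\ref{eq:alg}) gives the formal identity
\[
\frac{1}{1+h\Gamma(q)}=-(1-q)\sum_{t\ge0}\varepsilon_tq^t .
\]
The sequence $\varepsilon_t$ is bounded, so the right side is analytic in the unit disk. Thus $\Gamma$ is meromorphic there and never equals $-1/h$. Since $h\in(0,1]$ is arbitrary, $\Gamma$ omits $(-\infty,-1]$. It has no pole, because near a pole it would take every value of large modulus. So $1+\Gamma$ is an analytic map of the disk into $\Omega$, with value $1+g_0$ at the origin.

The family of all such maps is compact under locally uniform convergence, since their square roots have positive real part and a fixed value at the origin. The pairs $(\xi,\xi')$ treated so far are dense in $[0,1]^2$ as $N$ varies, and the coefficients of $\Gamma$ are continuous in $(\xi,\xi')$. The conclusion therefore extends to all pairs.
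\end{proof}

\subsection{Comparison with integral control}

\begin{theorem}\label{th:compare}
For a convergent time-invariant algorithm, every $\sigma>0$ and every $\theta\in[0,\pi]$,
\begin{equation}\label{eq:compare}
0<1+G(e^{-\sigma},0)\le\Bigl(1+\frac{\theta^2}{\sigma^2}\Bigr)\Bigl(1+G\bigl(e^{-\sigma},\sin^2\tfrac\theta2\bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
For real $q$, the number $1+G(q,\xi)$ is real and lies in $\Omega$, so it is positive. Define
\[
\psi(q,\xi)=\log\bigl(1+G(q,0)\bigr)-\log\bigl(1+G(q,\xi)\bigr)=\sum_{t\ge1}\psi_t(\xi)\,q^t .
\]
Expanding the logarithms about the constant $1+g_0$ shows that $\psi_t$ is a polynomial of degree at most $t$, and $\psi_t(0)=0$. By (\ref{eq:segment}), the segment from $1+G(q,0)$ to $1+G(q,\xi)$ lies in $\Omega$. The argument changes by less than $\pi$ along such a segment, so
\[
|\im\psi(q,\xi)|<\pi\qquad(|q|<1,\ 0\le\xi\le1).
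\]
Taking Fourier coefficients of $\im\psi$ on circles gives $|\psi_t(\xi)|\le2\pi$ on $[0,1]$.

We next extend the bound to complex wave numbers. Let $\Lambda(\zeta)=(2-\zeta-\zeta^{-1})/4$, so that $\Lambda(e^{\pm\ii\vartheta})=\sin^2(\vartheta/2)$. By the degree bound, $\zeta^t\psi_t(\Lambda(\zeta))$ is a polynomial in $\zeta$. Its modulus is at most $2\pi$ on the unit circle, and hence in the disk. For $|q_0|<1$, the series
\[
\sum_{t\ge1}q_0^t\,\zeta^t\psi_t(\Lambda(\zeta))
\]
thus converges uniformly for $|\zeta|\le1$. On the circle it equals $\psi(q_0\zeta,\Lambda(\zeta))$. By the maximum principle its imaginary part lies in $(-\pi,\pi)$ throughout the closed disk.

Given complex $s$ and $\vartheta$ with $\re s>|\im\vartheta|$, choose the sign in $\zeta=e^{\pm\ii\vartheta}$ so that $|\zeta|\le1$, and let $q_0=e^{-s}/\zeta$. Then $|q_0|<1$. It follows that
\[
\Psi(s,\vartheta)=\sum_{t\ge1}\psi_t\bigl(\sin^2\tfrac\vartheta2\bigr)e^{-st}
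\]
converges locally uniformly on $\{\re s>|\im\vartheta|\}$ and satisfies $|\im\Psi|<\pi$ there.

Finally, put $R=\sqrt{\sigma^2+\theta^2}$ and restrict $\Psi$ to the curve $s^2+\vartheta^2=R^2$, $\re s>0$. On this curve the numbers $s\pm\ii\vartheta$ have the positive product $R^2$, so their real parts have the same sign. Their sum is $2s$, so both real parts are positive, which means that $\re s>|\im\vartheta|$. Since $\sin^2(\vartheta/2)$ is an entire function of $\vartheta^2$,
\[
P(s)=\exp\Bigl(\tfrac12\Psi\bigl(s,\sqrt{R^2-s^2}\bigr)\Bigr)
\]
is well defined and analytic for $\re s>0$. It has positive real part, and $P(R)=1$. By (\ref{eq:harnack}), the positive number $P(\sigma)$ is at most $R/\sigma$. Squaring gives (\ref{eq:compare}).
\end{proof}

The factor in (\ref{eq:compare}) has a simple interpretation. Dual decomposition, which is (\ref{eq:pi}) with $k_P=0$, has the transfer function $k_G/(s+k_I'^2\xi/s)$. The ratio of its values at $0$ and at $\xi$ is $1+k_I'^2\xi/s^2$. When $k_I'=2$, long waves travel around the ring at one edge per unit time, and $k_I'^2\xi\approx\theta^2$. In this sense no convergent controller distinguishes agreement from disagreement more sharply than pure integral action running at the speed of communication.

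\subsection{The speed limit}
Let $\G$ have $N\ge2$ agents, and let $u$ be a unit eigenvector of $L$ for the gap $\lambda$. We use two scalar test problems, each with a parameter $h\in[m,1]$.
\begin{enumerate}
\item[(A)] A lone agent has the cost $\frac h2(x-1)^2$, so $x^*=1$.
\item[(B)] Agent $i$ of $\G$ has the cost $\frac h2(x-u_i)^2$, so $x^*=0$.
\end{enumerate}
Let $J_A$ and $J_B$ be the summed errors $\sum_t\|z_t-z^*\|$ for (A) with $h=m$ and for (B) with $h=1$.

\begin{theorem}\label{th:limit}
Consider a convergent time-invariant algorithm and any network $\G$ with $N\ge2$ and gap $\lambda$. If $\rho(\G)>0$, then
\begin{equation}\label{eq:limit}
\rho_0\,\rho(\G)\le2000\,m\lambda .
\end{equation}
Whatever the rates are, $J_A\max\{J_A,J_B\}\ge\kappa\chi/120$.
\end{theorem}

\begin{proof}
Write $G_0=G(\cdot,0)$, $G_\lambda=G(\cdot,\lambda)$ and $\lambda=\sin^2(\theta/2)$ with $\theta\in(0,\pi]$, so that $\theta^2\le\pi^2\lambda$. Since $1+mG_0=1-m+m(1+G_0)$ and $m\le\frac12$, Theorem \ref{th:compare} gives the implication
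\begin{equation}\label{eq:imply}
G_\lambda(e^{-\sigma})\le1\quad\Longrightarrow\quad 0<1+mG_0(e^{-\sigma})\le\frac32+\frac{2m\theta^2}{\sigma^2}.
\end{equation}
The errors $z_t-z^*$ in (A) and (B) have the generating functions
\begin{equation}\label{eq:errors}
\frac{-1}{(1-q)(1+hG_0)}\qquad\text{and}\qquad\frac{hG_\lambda}{(1-q)(1+hG_\lambda)}\,u .
\end{equation}

Choose $0<b<\rho(\G)$ and $b\le a<\rho_0$. For every $h\in[m,1]$, the first function in (\ref{eq:errors}) is analytic for $|q|<e^a$ and the second for $|q|<e^b$. Hence $G_0$ and $G_\lambda$ extend meromorphically to these respective disks and omit $[-1/m,-1]$ there. Analyticity at $q=1$ also forces $G_0(1)=\infty$ and $G_\lambda(1)=0$.

For $m\le h_1<h_2\le1$, the map $G\mapsto(1+h_2G)/(1+h_1G)$ sends the complement of $[-1/h_1,-1/h_2]$ in the Riemann sphere onto $\Omega$. We may therefore apply (\ref{eq:harnack}) to the square root of this ratio, as a function of $s$ with $q=e^{-s}$. We compare $s=0$ with $s=\sigma=b/10$.

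For $G_\lambda$, with $(h_1,h_2)=(\frac12,1)$, the ratio equals $1$ at $s=0$. At $s=\sigma$ we obtain
\[
\frac{1+G_\lambda}{1+G_\lambda/2}\le\Bigl(1+\frac\sigma b\Bigr)^2<\frac43 .
\]
As $G_\lambda(e^{-\sigma})>-1$, this yields $G_\lambda(e^{-\sigma})<1$.

For $G_0$, with $(h_1,h_2)=(m,2m)$, the ratio equals $2$ at $s=0$. At $s=\sigma$ we obtain
\[
2-\frac1{1+mG_0}\ge2\Bigl(1+\frac\sigma a\Bigr)^{-2}\ge2-\frac{4\sigma}a ,
\]
so $1+mG_0(e^{-\sigma})\ge5a/(2b)$. Now (\ref{eq:imply}) and $a\ge b$ give
\[
\frac ab\le\frac{5a}{2b}-\frac32\le\frac{200\,m\theta^2}{b^2}.
\]
Thus $ab\le200\pi^2m\lambda$, which proves (\ref{eq:limit}).

For the last claim we may assume that $J=\max\{J_A,J_B\}$ is finite. Note that $J_A>0$, and set $\sigma=1/(3J)$. At $q=e^{-\sigma}$, (\ref{eq:errors}) and $1-q\le\sigma$ give
\[
\frac{G_\lambda}{1+G_\lambda}\le\frac13,\qquad 1+mG_0\ge\frac1{\sigma J_A}\ge3 .
\]
By (\ref{eq:imply}), $1/(2\sigma J_A)\le2m\theta^2/\sigma^2$. This rearranges to $J_AJ\ge1/(12m\theta^2)\ge\kappa\chi/120$.
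\end{proof}

Inequality (\ref{eq:limit}), together with $\rho(\G)\le\rho_0$, is (\ref{eq:law}). The bound on summed errors shows that the limit is felt in the transient, and is not caused only by a slow mode of negligible amplitude. It also applies to controllers that do not converge exponentially.

\begin{remark}
Inner consensus loops of fixed length do not help. With $K$ exchanges per step, $\deg g_t\le Kt$. The proof of Theorem \ref{th:compare} then applies with $\zeta^{Kt}$ in place of $\zeta^t$, and gives the factor $1+K^2\theta^2/\sigma^2$. The rates per exchange, $\rho_0/K$ and $\rho(\G)/K$, again satisfy (\ref{eq:limit}).
\end{remark}

\begin{remark}
Smooth nonlinearities do not help either. Suppose that every agent applies to each coordinate the same time-invariant rule, with differentiable update, message and output maps. Its inputs are a finite-dimensional state, the gradient, and the Laplacian applied to the messages. Suppose that all agents start from one equilibrium with zero estimate and zero gradient. Multiply the linear terms of quadratic costs by $\delta$. As $\delta\to0$, $z_t/\delta$ tends to the trajectory of the linearized rule. That rule has the form (\ref{eq:alg}), and its relative error on quadratic costs is at most $e_t(\G)$. Only quadratic costs were used above, so (\ref{eq:limit}) holds for any convergent rule of this kind.
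\end{remark}

\section{PI distributed optimization with inertia}\label{sec:pi}
This section gives a time-invariant method that meets the limit. Its gains are set from guesses of $m$ and $\lambda$. The essential point is that it converges however wrong the guesses are, and we need its rate in that case. After the analysis we relate the method to (\ref{eq:pi}) and describe what each agent computes.

\subsection{The algorithm}
Given guesses $\hat m,\hat\lambda\in(0,1]$, set
\[
\tau=\tfrac14\sqrt{\hat m\hat\lambda},\qquad\alpha=\tfrac12\sqrt{\hat\lambda/\hat m},\qquad\beta=\tfrac12\sqrt{\hat m/\hat\lambda}.
\]
The state consists of a primal-dual pair $w=(v,\mu)$ and a slower copy $\bar w=(\bar v,\bar\mu)$, both zero at the start unless stated otherwise. With primes marking the next state, one step is
\begin{equation}\label{eq:ipi}
\begin{aligned}
z&=(1-\tau)\bar v+\tau v,\\
v^+&=v-\alpha\bigl(\nabla f(z)+\D\mu\bigr), &\qquad \mu^+&=\mu+\beta\,\D^T(2v^+-v),\\
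w'&=(1-\tau)w^++\tau\bar w, & \bar w'&=(1-\tau)\bar w+\tau w^+ ,
\end{aligned}
\end{equation}
where $w^+=(v^+,\mu^+)$. The middle line is a primal-dual step of the type in \cite{CP}, with the gradient taken at an averaged point as in \cite{CLO}. Damping a saddle flow by coupling it to an auxiliary copy appears in \cite{You}. An optimal single-loop method was given in \cite{Kovalev} for known parameters and individually strongly convex costs.

Let $\mu^*$ be the solution of $\D\mu^*=-\nabla f(z^*)$ in the range of $\D^T$. It exists because $\sum_i\nabla f_i(x^*)=0$. Put $w^*=(z^*,\mu^*)$. Strong convexity gives $\|z^*\|\le\kappa\|\nabla f(0)\|$, and hence $\|\nabla f(z^*)\|\le2\kappa\|\nabla f(0)\|$. Therefore
\begin{equation}\label{eq:init}
\|w^*\|^2\le5\kappa^2\chi\,\|\nabla f(0)\|^2 .
\end{equation}

\begin{theorem}\label{th:ipi}
Let the gap be at least $\lambda\in(0,1]$, and put
\[
r=\sqrt{\hat m\hat\lambda}\;\min\{1,m/\hat m\}\,\min\{1,\lambda/\hat\lambda\}.
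\]
Start (\ref{eq:ipi}) from $w=\bar w=w_0$, with the multiplier in the range of $\D^T$. Then $\|z_t-z^*\|^2$ and $\|\bar w_t-w^*\|^2$ are both at most
\[
\frac{16}{\hat m\hat\lambda^2}\,e^{-rt/640}\,\|w_0-w^*\|^2 .
\]
In particular, the algorithm is convergent and $\rho(\G)\ge r/1280$.
\end{theorem}

\begin{proof}
Measure $v,\bar v,z$ from $z^*$ and $\mu,\bar\mu$ from $\mu^*$. Then (\ref{eq:ipi}) keeps its form, with $f$ replaced by
\[
\Phi(z)=f(z^*+z)-f(z^*)-\nabla f(z^*)^Tz\ge0 .
\]
The multipliers remain in the range of $\D^T$. We use the standard inequalities for convex functions with $1$-Lipschitz gradient \cite[Theorem 2.1.5]{Nesterov}. They give $\frac12\|\nabla\Phi(z)\|^2\le\Phi(z)\le\nabla\Phi(z)^Tz-\frac12\|\nabla\Phi(z)\|^2$.

Write $g=\nabla\Phi(z)$ and $d=w^+-\bar w$, and let
\[
M=\begin{bmatrix}\frac{\hat m}2I&-\tau\D\\-\tau\D^T&\frac{\hat\lambda}2I\end{bmatrix},\qquad
S=\begin{bmatrix}0&\D\\-\D^T&0\end{bmatrix},\qquad
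W=\begin{bmatrix}\hat mI&0\\0&\hat\lambda I\end{bmatrix}.
\]
Since $\|\D\|\le1$, we have $\frac14W\preceq M\preceq\frac34W$. The middle line of (\ref{eq:ipi}) is equivalent to
\begin{equation}\label{eq:step}
M(w^+-w)=-\tau\bigl[(g,0)+Sw^+\bigr].
\end{equation}
We build a Lyapunov function from an energy and a filtered residual, and then compare it with its own decrease.

\emph{Energy.} Let $E=\Phi(\bar v)+\frac12\|w\|_M^2+\frac12\|\bar w\|_M^2$, where $\|w\|_M^2=w^TMw$. As $S$ is skew-symmetric, multiplying (\ref{eq:step}) by $w^+$ gives
\[
\tfrac12\|w^+\|_M^2=\tfrac12\|w\|_M^2-\tfrac12\|w^+-w\|_M^2-\tau g^Tv^+ .
\]
Since $\bar v'=z+\tau(v^+-v)=(1-\tau)\bar v+\tau v^+$, smoothness and convexity give
\begin{align*}
\Phi(\bar v')&\le(1-\tau)\bigl[\Phi(z)+g^T(\bar v-z)\bigr]+\tau\bigl[\Phi(z)-g^Tz\bigr]+\tau g^Tv^++\tfrac{\tau^2}2\|v^+-v\|^2\\
&\le(1-\tau)\Phi(\bar v)-\tfrac\tau2\|g\|^2+\tau g^Tv^++\tfrac12\|w^+-w\|_M^2 ,
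\end{align*}
where we used $\tau^2\le\hat m/4$. The last line of (\ref{eq:ipi}) gives
\[
\|w'\|_M^2+\|\bar w'\|_M^2=\|w^+\|_M^2+\|\bar w\|_M^2-2\tau(1-\tau)\|d\|_M^2 .
\]
Combining these three relations, and using $\tau\le\frac14$,
\begin{equation}\label{eq:energy}
E'\le E-\tau\bigl[\Phi(\bar v)+\tfrac12\|g\|^2+\tfrac34\|d\|_M^2\bigr].
\end{equation}

\emph{Filtered residual.} Let $y=S\bar w+(1-\tau)^{-1}M(w-\bar w)$. We have $w'-\bar w'=(1-2\tau)d$. By (\ref{eq:step}),
\[
S\bar w'=(1-\tau)S\bar w-\tau(g,0)-Md+M(w-\bar w).
\]
Hence
\[
y'=(1-\tau)y-\tau\bigl[(g,0)+(1-\tau)^{-1}Md\bigr].
\]
Define the norm $|y|^2=\|y_1\|^2+\|y_2\|^2/\hat\lambda$ on primal-dual pairs. Since $|y|^2\le y^TW^{-1}y$ and $MW^{-1}M\preceq\frac34M$, every pair $p$ satisfies
\begin{equation}\label{eq:norm}
|(1-\tau)^{-1}Mp|^2\le\tfrac43\|p\|_M^2 .
\end{equation}
By convexity, $|y'|^2\le(1-\tau)|y|^2+\tau\bigl(2\|g\|^2+\frac83\|d\|_M^2\bigr)$. Now set
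\[
V=E+\tfrac18|y|^2+\tfrac\tau4\|w-\bar w\|_M^2,\qquad Q=\Phi(\bar v)+|y|^2+\|w-\bar w\|_M^2 .
\]
Use (\ref{eq:energy}), the bound on $|y'|^2$, and $\|w'-\bar w'\|_M\le\|d\|_M$ to estimate $V'-V$. The coefficient of $\tau\|g\|^2$ is $-\frac12+\frac14<0$, and that of $\tau\|d\|_M^2$ is $-\frac34+\frac13+\frac14<0$. Dropping these terms leaves
\begin{equation}\label{eq:decrease}
V'\le V-\tfrac\tau8Q .
\end{equation}

\emph{Comparison of $V$ with $Q$.} By (\ref{eq:norm}),
\[
\|\D\bar\mu\|^2+\|\D^T\bar v\|^2/\hat\lambda=|S\bar w|^2\le2|y|^2+\tfrac83\|w-\bar w\|_M^2\le3Q .
\]
Split $\bar v=\bar v_\parallel+\bar v_\perp$ orthogonally, with $\bar v_\parallel\in\ker\D^T$. Then $\|\bar\mu\|^2\le3Q/\lambda$ and $\|\bar v_\perp\|^2\le3\hat\lambda Q/\lambda$. On $\ker\D^T$ the function $\Phi$ is $m$-strongly convex, so
\[
\tfrac m2\|\bar v_\parallel\|^2\le\Phi(\bar v_\parallel)\le\Phi(\bar v)+\|\nabla\Phi(\bar v)\|\|\bar v_\perp\|+\tfrac12\|\bar v_\perp\|^2\le2\Phi(\bar v)+\|\bar v_\perp\|^2 .
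\]
Thus $m\|\bar v\|^2\le(4+9\hat\lambda/\lambda)Q$. With $K=\max\{1,\hat m/m\}\max\{1,\hat\lambda/\lambda\}$ we obtain
\[
\|\bar w\|_M^2\le\tfrac34\bigl(\hat m\|\bar v\|^2+\hat\lambda\|\bar\mu\|^2\bigr)\le12KQ,\qquad V\le\tfrac32\|\bar w\|_M^2+2Q\le20KQ .
\]
Since $r=4\tau/K$, (\ref{eq:decrease}) gives $V'\le(1-r/640)V$.

Initially $V\le\bigl(\frac12+\frac34+\frac1{8\hat\lambda}\bigr)\|w_0\|^2\le2\|w_0\|^2/\hat\lambda$. At all times $V\ge\frac18\hat m\hat\lambda(\|w\|^2+\|\bar w\|^2)$, and $z$ is a convex combination of $v$ and $\bar v$. This proves the error bound. The claim about $\rho(\G)$ follows from (\ref{eq:init}).
\end{proof}

The upper and lower bounds now combine into the main result.

\begin{theorem}\label{th:complete}
There is an absolute constant $c>0$ with the following property. For every convergent time-invariant algorithm there is one $\hat\lambda\in(0,1]$ such that, on every network with $N\ge2$, the rate of (\ref{eq:ipi}) with parameters $(m,\hat\lambda)$ is at least $c$ times the rate of the given algorithm.
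\end{theorem}

\begin{proof}
Let $\rho_0$ and $\rho(\G)$ be the rates of the given algorithm. If $\rho_0$ is $0$ or $\infty$, then $\rho(\G)=0$, by $\rho(\G)\le\rho_0$ or by (\ref{eq:limit}). Otherwise take $\hat\lambda=\min\{1,\rho_0^2/m\}$. If $\rho_0^2\le m$, the quantity $r$ of Theorem \ref{th:ipi} equals $\min\{\rho_0,m\lambda/\rho_0\}$. If $\rho_0^2>m$, it equals $\sqrt m\,\lambda\ge m\lambda/\rho_0$. In both cases Theorem \ref{th:limit} gives $\rho(\G)\le2000\,r$, while (\ref{eq:ipi}) has rate at least $r/1280$.
\end{proof}

\subsection{Connections to PI control}
The following formal computation explains the name of the method and is not used in any proof. Replace the differences in (\ref{eq:ipi}) by derivatives, and identify $z$ with $\bar v$. Eliminating the other variables gives, in the Laplace domain,
\[
s(s+2\tau)z=-\frac{\hat\lambda}8\nabla f-\frac14\Bigl(1+\frac{\tau^2}{s(s+2\tau)}\Bigr)\Lbig z .
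\]
With a new multiplier $\nu$, this reads
\[
\ddot z+2\tau\dot z=-k_G\nabla f(z)-k_P\Lbig z-k_I'\D\nu,\qquad\ddot\nu+2\tau\dot\nu=k_I'\D^Tz ,
\]
where $k_G=\hat\lambda/8$, $k_P=\frac14$ and $k_I'=\tau/2$. These are the dynamics (\ref{eq:pi}), with the same inertia and friction given to the agents and to the integrators.

\subsection{Distributed implementation}
The multipliers enter the estimates only through $\D\mu$ and $\D\bar\mu$, and $\D\mu^+=\D\mu+\beta\Lbig(2v^+-v)$. Agent $i$ therefore stores its own blocks of $v$, $\bar v$, $\D\mu$ and $\D\bar\mu$. In each step it evaluates one gradient and sends the single vector $2v_i^+-v_i$ to its neighbors. The communication saving emphasized in \cite{Droge} is thus retained. By Theorem \ref{th:complete}, a convergent time-invariant algorithm gains at most a constant factor in rate by sending more.

\section{Scheduled gains}\label{sec:schedule}
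Time-varying controllers can overcome gain-margin limits that bind time-invariant ones \cite{KPT}, and the same happens here. We first construct a fixed schedule for the gains of (\ref{eq:ipi}), then show that its loss is unavoidable, and end with an example.

\subsection{A network-independent schedule}
The schedule cycles through a logarithmic grid of guesses, an idea familiar from restart schemes \cite{Roulet}. The agents never have to decide which guess was best.

Fix weights $p_{jl}\ge0$, for integers $j,l\ge0$, with $\sum p_{jl}\le1$. Epoch $k=0,1,2,\dots$ lasts $2^k$ steps. During it, for each pair with $j,l\le k$ in turn, run (\ref{eq:ipi}) with $(\hat m,\hat\lambda)=(4^{-j},4^{-l})$ for $\lfloor p_{jl}2^k\rfloor$ steps. Each run starts with $w$ and $\bar w$ equal to the last value of $\bar w$. In any remaining steps, hold $z=\bar v$. This is a linear algorithm in the sense of (\ref{eq:alg}).

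\begin{theorem}\label{th:schedule}
Let the gap be at least $\lambda\in(0,1]$, and let $j,l$ be the least nonnegative integers with $4^{-j}\le m$ and $4^{-l}\le\lambda$. There are absolute constants $c,C>0$ such that the scheduled algorithm satisfies
\[
\|z_t-z^*\|^2\le\exp\Bigl(C\log^4(t+2)-c\,p_{jl}\sqrt{m\lambda}\;t\Bigr)\|w^*\|^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $t$ lie in epoch $k$, so that $2^k-1\le t<2^{k+1}$. At most $(k+1)^3$ runs have begun. By Theorem \ref{th:ipi}, each multiplies the squared distance to $w^*$ by at most $16\cdot4^{3k}$ times its exponential factor, which is at most $1$. The prefactors multiply to at most $\exp(C\log^4(t+2))$.

For the pair $(j,l)$, Theorem \ref{th:ipi} has $r=2^{-j-l}\ge\sqrt{m\lambda}/4$. If $k>\max\{j,l\}$, this pair was run in epoch $k-1$ for at least $p_{jl}t/4-1$ steps, which supplies the decaying factor. If $k\le\max\{j,l\}$, then $\sqrt{m\lambda}\,t\le4rt\le8$, and the decaying factor is absorbed by enlarging $C$.
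\end{proof}

With $p_{jl}$ proportional to $(1+j)^{-2}(1+l)^{-2}$, the schedule uses neither $\kappa$ nor $\chi$, and it attains the optimal rate of \cite{Scaman} up to logarithmic factors.

\subsection{A Bode-type integral}
Let $\bar e_t(\lambda)$ be the supremum of $e_t(\G)$ over networks with gap at least $\lambda$, and let $\bar\rho(\lambda)=\liminf_t\,-t^{-1}\log\bar e_t(\lambda)$. The necessity part of the next theorem adapts the classical logarithmic-integral argument for entire functions \cite{Koosis}.

\begin{theorem}\label{th:bode}
Let $\phi:(0,1]\to(0,1]$ be nondecreasing. There exist a linear algorithm and a constant $c>0$ such that
\[
\bar\rho(\lambda)\ge c\sqrt{m\lambda}\;\phi(\lambda)\qquad\text{for all }\lambda\in(0,1]
\]
if and only if $\int_0^1\phi(\lambda)\,d\lambda/\lambda<\infty$. In that case $c$ can be chosen to depend only on $\phi$.
\end{theorem}

\begin{proof}
By monotonicity, the integral is finite exactly when $\sum_l\phi(4^{-l})<\infty$. Suppose that it is. In Theorem \ref{th:schedule}, put all the weight on the index $j$ determined by $m$, with $p_{jl}$ proportional to $\phi(\min\{1,4^{1-l}\})$. The index $l$ determined by $\lambda$ satisfies $\lambda\le\min\{1,4^{1-l}\}$. The required rate follows from that theorem and (\ref{eq:init}).

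Conversely, suppose that such an algorithm exists, and apply it to the scalar costs $\frac12(x-u_i)^2$. Induction in (\ref{eq:alg}) gives $z_t=P_t(L)u$, where $P_t$ is a real polynomial of degree at most $t$ that does not depend on the network. Two agents joined by an edge of weight $\xi/2$ have Laplacian eigenvalues $0$ and $\xi$. Therefore
\[
P_t(0)\to1,\qquad\max_{[\lambda,1]}|P_t|\le\bar e_t(\lambda)\to0\quad\text{for every }\lambda\in(0,1].
\]
By Chebyshev's extremal inequality, a polynomial of degree at most $t$ that is bounded by $1$ on $[\lambda,1]$, with $\lambda<1$, is bounded by $\bigl((1+\sqrt\lambda)/(1-\sqrt\lambda)\bigr)^t$ on $[0,1]$. As $\lambda$ can be arbitrarily small, $\max_{[0,1]}|P_t|\le e^{o(t)}$.

Let $F_t(\omega)=P_t(\sin^2\omega)$. The function $e^{2\ii t\omega}F_t(\omega)$ is bounded in the upper half-plane. Poisson's inequality and conjugate symmetry give, for non-real $\omega$,
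\begin{equation}\label{eq:poisson}
\log|F_t(\omega)|\le2t|\im\omega|+\frac1\pi\int_\R\frac{|\im\omega|}{|x-\omega|^2}\log|F_t(x)|\,dx .
\end{equation}
Fix an integer $K\ge1$. Put $\omega_l=\arcsin2^{-l}$ and $r_l=c\sqrt m\,2^{-l}\phi(4^{-l})$. We have $\log|F_t|\le o(t)$ on $\R$, and $\log|F_t|\le o(t)-r_lt$ on $[\omega_l,\omega_{l-1}]$ for $1\le l\le K$. Since $\omega_{l-1}\ge2\omega_l$ and $\omega_l\le\pi2^{-l-1}$, the integral of $x^{-2}$ over this interval is at least $2^l/\pi$. If $|\omega|=\omega_K$ and $x\ge\omega_K$, then $|x-\omega|\le2x$. So (\ref{eq:poisson}) gives, uniformly on the circle $|\omega|=\omega_K$,
\[
\frac1t\log|F_t(\omega)|\le o(1)+|\im\omega|\Bigl(2-\frac1{4\pi^2}\sum_{l=1}^K2^lr_l\Bigr).
\]
By subharmonicity, the mean of the left side over the circle is at least $t^{-1}\log|P_t(0)|$, which tends to $0$. The bracket is therefore nonnegative. Letting $K\to\infty$ gives $c\sqrt m\sum_{l\ge1}\phi(4^{-l})\le8\pi^2$.
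\end{proof}

In particular, a network-independent linear algorithm can come within a factor $O(\log^{1+\epsilon}(2\chi))$ of the tuned optimum for any $\epsilon>0$, but not within $O(\log(2\chi))$.

\subsection{Ring example}
A ring of $N$ agents with weights $\frac14$ has $\lambda=\sin^2(\pi/N)$. Table \ref{tbl:ring} lists the guarantees of Theorems \ref{th:ipi} and \ref{th:schedule} when $m$ is known. In each of the first three rows, Theorem \ref{th:limit} shows that no convergent time-invariant algorithm with that lone-agent time does better on the ring, up to a constant. The second row has the familiar order $\kappa+\chi$. The third is tuned for $N_0$ agents and loses a factor $\max\{N/N_0,N_0/N\}$ at other sizes.

\begin{table}[h]
\centering
\caption{Steps per digit for inertial PI optimization, up to constant factors}\label{tbl:ring}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Gains & Lone agent & Ring of $N$ agents\\ \hline
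Constant, $\hat\lambda=1$ & $\sqrt\kappa$ & $\sqrt\kappa\,N^2$\\ \hline
Constant, $\hat\lambda=m$ & $\kappa$ & $\kappa+N^2$\\ \hline
Constant, $\hat\lambda=N_0^{-2}$ & $\sqrt\kappa\,N_0$ & $\sqrt\kappa\,(N_0+N^2/N_0)$\\ \hline
Scheduled & $\sqrt\kappa$ & $\sqrt\kappa\,N\log^{1+\epsilon}N$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants, the rates available to linear time-invariant algorithms that converge on every network. Speed against ill-conditioning and speed against poor connectivity trade off through a fixed product, and PI control with inertia realizes the whole tradeoff while sending one vector per step. With scheduled gains, the only remaining obstruction is a Bode-type integral.

The lower bounds do not cover schemes that learn the network through non-smooth operations, such as electing a leader. Theorem \ref{th:limit} also uses that an agent evaluates one gradient per step and that individual costs may be flat. Since the schedule responds more and more slowly as its epochs lengthen, it remains open whether time-varying gains can escape (\ref{eq:law}) when the costs keep drifting.

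\begin{thebibliography}{99}\small
\bibitem{Droge} G. Droge, H. Kawashima and M. Egerstedt, ``Continuous-time proportional-integral distributed optimization for networked systems,'' arXiv:1309.6613, 2013.
\bibitem{Wang} J. Wang and N. Elia, ``Control approach to distributed optimization,'' in \emph{Proc. Allerton Conference}, 2010.
\bibitem{Kia} S. S. Kia, J. Cort\'es and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, 2015.
\bibitem{EXTRA} W. Shi, Q. Ling, G. Wu and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{NIDS} Z. Li, W. Shi and M. Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
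\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{Kovalev} D. Kovalev, A. Salim and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{SVL} A. Sundararajan, B. Van Scoy and L. Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' arXiv:1907.05448, 2019.
\bibitem{Universal} B. Van Scoy and L. Lessard, ``A universal decomposition for distributed optimization algorithms,'' arXiv:2206.07096, 2022.
\bibitem{Zhang} S. Zhang, W. Wu, Z. Li, J. Chen and T. T. Georgiou, ``Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis,'' \emph{IEEE Trans. Automat. Control}, 2024.
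\bibitem{Arjevani} Y. Arjevani and O. Shamir, ``On the iteration complexity of oblivious first-order optimization algorithms,'' in \emph{Proc. ICML}, 2016.
\bibitem{Tannenbaum} A. Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol. 32, 1980.
\bibitem{Ugrinovskii} V. Ugrinovskii, I. R. Petersen and I. Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' \emph{Automatica}, vol. 155, 2023.
\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vision}, vol. 40, 2011.
\bibitem{CLO} Y. Chen, G. Lan and Y. Ouyang, ``Optimal primal-dual methods for a class of saddle point problems,'' \emph{SIAM J. Optim.}, vol. 24, 2014.
\bibitem{You} P. You and E. Mallada, ``Saddle flow dynamics: Observable certificates and separable regularization,'' in \emph{Proc. American Control Conference}, 2021.
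\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{KPT} P. P. Khargonekar, K. Poolla and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Automat. Control}, vol. 30, 1985.
\bibitem{Roulet} V. Roulet and A. d'Aspremont, ``Sharpness, restart, and acceleration,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{Koosis} P. Koosis, \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\end{thebibliography}

\end{document}
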